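# Nonconvex min-max optimization: Morse relations for the risks of the cost levels at isolated stationary points

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For convex sample-based min-max problems in $d$ variables, Carè, Garatti and Campi proved that the risks of the cost levels, from the $(d+1)$-th on, have an ordered Dirichlet distribution. We ask what becomes of this law without convexity. We assume continuous costs with atomless distributions, compact sublevel sets, and finitely many stationary points, each with at most $d+1$ active scenarios. The number of these points, counted with multiplicity, must have finite mean. Let $\mu_j(E)$ be the expected number of stationary points of index $j$ whose risk vector lies in $E$. We prove that the alternating sum of the measures $\mu_j$ is exactly the ordered Dirichlet distribution times the Euler characteristic of the decision space. Moreover, the $\mu_j$ satisfy all the strong Morse inequalities, set by set. In particular, on a connected decision space, the risks at a local minimizer, however selected, are Dirichlet up to a total variation error no larger than the expected number of other local minimizers.**

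*Index Terms*— **Scenario approach, Nonconvex optimization, Morse theory, Order statistics.**

## I. INTRODUCTION

A decision $x$ is to be selected from a $d$-dimensional set $\mathscr X$. Its cost $f(x,\delta)$ depends on a parameter $\delta$ with unknown distribution $\mathbb P$. Given $N\ge d+1$ independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$, one considers the problem

$$\min_{x\in\mathscr X}F(x),\qquad F(x)=\max_{i=1,\dots,N}f(x,\delta^{(i)}).\tag{1}$$

The costs that the solution pays on the scenarios, in decreasing order, are its *cost levels*. The *risk* $R_k$ is the probability that a new scenario costs more than the $k$-th level. Suppose that $f$ is convex in $x$, solutions are unique, and costs have no atoms. Carè, Garatti and Campi, [11], [12], building on [7], showed that $(R_{d+1},\dots,R_N)$ then has the ordered Dirichlet distribution

$$\mathrm{Dir}(\mathrm dr)=\frac{N!}{d!}\,r_{d+1}^d\,\mathbb 1\{0\le r_{d+1}\le\dots\le r_N\le1\}\,\mathrm dr,\tag{2}$$

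whatever $f$ and $\mathbb P$ are.

Without convexity, (2) fails for the global minimizer, and the available theory has a different character. It bounds the risk through a Vapnik–Chervonenkis dimension, [1], or through the size of a subsample that reproduces the decision, [9], [14], [6]. See also [10] for cost distributions and [19] for equilibria. Such a subsample can be large, since scenarios that are inactive at the solution may be needed to rule out other valleys. Exact laws for a broad class of decision rules are given in [5], but in general they depend on the distribution of the size of that subsample.

We ask whether the universal law (2) is really lost in nonconvex problems. Our answer is that it is still present, but shared among all the stationary points of $F$, saddles included. Every such point has its own cost levels and risks. Let $\mu_j(E)$ be the expected number of stationary points of index $j$ with risk vector in $E$, so that $\mu_0$ counts local minimizers. Under the compactness, finiteness and general position conditions of Section II, for $\mathscr X=\mathbb R^d$ we obtain

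$$\mu_0\ge\mathrm{Dir},\qquad \mu_0-\mu_1\le\mathrm{Dir},\qquad \mu_0-\mu_1+\mu_2\ge\mathrm{Dir},\qquad\dots$$

as inequalities between measures, and *the full alternating sum equals* $\mathrm{Dir}$. On other decision spaces, the Betti numbers appear as coefficients. Thus (2) is the one-term case of a topological identity. To our knowledge, neither the identity nor the inequalities have been considered before.

Several ingredients have precedents. Morse theory for nonlinear programs is developed in [16]. Signed counts of critical points of distance functions are used in [3] for random points and in [2] for higher-order Voronoi tessellations. Solutions of subproblems are counted by their number of violated constraints in [13] and [15], for linear and LP-type programs, and such counts are passed to a continuous limit in [22]. Our algebraic tool, a monomial ring made free over a system of linear forms, comes from Stanley [21] and Kind and Kleinschmidt [17]. The new step is to apply it to the chain complexes of the sublevel sets of all subproblems at once. This yields a separate system of Morse inequalities for each number of violated scenarios.

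*Structure of the Paper*

Section II states the result and discusses its consequences. Section III contains examples, and Section IV the proofs.

## II. MAIN RESULT

Throughout, $\mathscr X$ is a nonempty metric space and $f(\cdot,\delta)$ is continuous. The integer $d$ enters only through Condition 1 below; in applications it is the dimension. Scenario $i$ is *active* at $x$ if $f(x,\delta^{(i)})=F(x)$. As is customary, all quantities whose expectation is taken are assumed measurable.

*Definition 1 (Cost levels and risks):* For $x\in\mathscr X$, let $l_k(x)$ be the $k$-th largest of the numbers $f(x,\delta^{(i)})$. Put $R_k(x)=\mathbb P\{\delta:f(x,\delta)>l_k(x)\}$ and $\mathbf R(x)=(R_{d+1}(x),\dots,R_N(x))$. ∗

The next two notions go back to Morse, [18]. They allow us to treat smooth and nonsmooth costs together.

*Definition 2 (Stationary point):* A point $x$ is *regular* for $F$ if there are an open neighborhood $U$ of $x$ and a continuous map $\eta:U\times[0,1]\to\mathscr X$ with $\eta(u,0)=u$ and $F(\eta(u,t))<F(u)$ for all $u\in U$, $t>0$. Otherwise $x$ is *stationary*. ∗

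*Definition 3 (Type numbers):* Let $Y=\{F\le F(x)\}$. The $j$-th *type number* of $x$ is $m_j(x)=\dim H^j(Y,Y\setminus\{x\})$, where $H^j$ is Alexander–Spanier cohomology with real coefficients. ∗

Both notions depend only on $F$ near $x$. For smooth costs, at a nondegenerate Karush–Kuhn–Tucker (KKT) point, $m_j(x)$ is $1$ if $j$ is the number of negative eigenvalues of the reduced Hessian and $0$ otherwise; see Section II-B. We write $b_j=\dim H^j(\mathscr X)$ for the Betti numbers and $\chi=\sum_j(-1)^jb_j$ for the Euler characteristic. For convex $\mathscr X$, $b_0=\chi=1$ and the other $b_j$ vanish.

*Condition 1:* For every sample size $m\ge d+1$, with probability 1 the function $F$ has compact sublevel sets and finitely many stationary points, with at most $d+1$ active scenarios at each. For $m=d+1$, the sum of all type numbers of all stationary points has finite expectation. ∗

*Condition 2:* $\mathbb P\{\delta:f(x,\delta)=l\}=0$ for all $x\in\mathscr X$ and $l\in\mathbb R$. ∗

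Condition 2 is the one used in [11]. Define

$$\mu_j(E)=\mathbb E\sum_{x\text{ stationary for }F}m_j(x)\,\mathbb 1\{\mathbf R(x)\in E\}.$$

Local minimizers are stationary, hence finite in number and strict. Also, $m_0(x)$ is $1$ if $x$ is isolated in $Y$ and $0$ otherwise. So $\mu_0$ counts exactly the local minimizers.

*Theorem 1:* Let Conditions 1 and 2 hold and let $N\ge d+1$. Then $\sum_jb_j<\infty$ and

$$\sum_{j\ge0}(-1)^j\mu_j=\chi\cdot\mathrm{Dir}.\tag{3}$$

Moreover, there are finite nonnegative measures $\nu_0,\nu_1,\dots$ such that, with $\nu_{-1}=0$,

$$\mu_j=b_j\,\mathrm{Dir}+\nu_{j-1}+\nu_j,\qquad j\ge0.\tag{4}$$

Equivalently to (4), $\sum_{i\le j}(-1)^{j-i}\big(\mu_i(E)-b_i\,\mathrm{Dir}(E)\big)\ge0$ for every $j$ and every Borel set $E$. ∗

*Proof:* See Section IV. ■

In words, each homology class of $\mathscr X$ contributes one exact copy of the Dirichlet law. The remaining mass comes in pairs of adjacent indices, and the two members of a pair have the same distribution of risks.

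### A. Practical use of Theorem 1

The theorem concerns expected counts. It does not say that a given sample has a local minimizer of low risk. It does yield bounds that hold for all local minimizers at once, and hence for the output of any local solver. Let $L_N$ be the number of local minimizers of (1), and put

$$\Phi(N,m,\varepsilon)=\sum_{i=0}^{\min(m,N)}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i},\qquad \varepsilon\in(0,1).$$

Then $\mathrm{Dir}\{r_k>\varepsilon\}=\Phi(N,k-1,\varepsilon)$.

*Assessing the output of a local solver*

*Corollary 1:* Let Conditions 1 and 2 hold and let $\mathscr X$ be connected. If $\hat x$ is a local minimizer of (1) selected by any rule, possibly randomized, then

$$\sup_E\big|\Pr\{\mathbf R(\hat x)\in E\}-\mathrm{Dir}(E)\big|\le\mathbb EL_N-1.\tag{5}$$

Moreover, for $d+1\le M\le N$ and $d+1\le k\le N$, the expected number of local minimizers with $R_k>\varepsilon$ is at most

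$$\Phi(N,k-1,\varepsilon)+(\mathbb EL_M-1)\,\frac{\binom N{d+1}}{\binom M{d+1}}\,\Phi(N-M,k-d-1,\varepsilon).\tag{6}$$

∗

The constant in (5) cannot be improved; see Section III. Ratios of binomial coefficients like the one in (6) are familiar from [8]. What Theorem 1 adds is that only the *additional* local minimizers are charged at that rate, so that (6) becomes the exact Beta tail as $\mathbb EL_M\to1$.

*Choosing the sample size*

For smooth costs, the correction can be computed from problems with at most $d$ scenarios. Let $\kappa_s$ be the expected number of nondegenerate KKT points of index 1 of a problem with $s$ scenarios at which all $s$ are active.

*Corollary 2:* Let Conditions 1 and 2 hold. Let $\mathscr X$ be a connected smooth $d$-manifold without boundary and let the costs be smooth. Assume that, with probability 1, all stationary points of (1) are nondegenerate. For $d+1\le k\le N$, the expected number of local minimizers with $R_k>\varepsilon$ is at most

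$$(1-b_1)\,\Phi(N,k-1,\varepsilon)+\sum_{s=1}^d\kappa_s\binom Ns\Phi(N-s,k-s-1,\varepsilon).\tag{7}$$

∗

For instance, when $\mathscr X=\mathbb R$, $\kappa_1$ is the mean number of nondegenerate local maxima of a single cost function. Since $R_1\le R_2$, the worst-case cost has risk at most $\varepsilon$ at every local minimizer, except with probability at most

$$(1-\varepsilon)^N+N(\varepsilon+\kappa_1)(1-\varepsilon)^{N-1}.$$

### B. Some theoretical properties

*Convex problems*

Let $\mathscr X\subseteq\mathbb R^d$ be closed and convex, and let the costs be continuous and convex. Assume Condition 2, and assume that every finite sample has a unique solution. Then the sublevel sets are compact. Moving toward the solution shows that every other point is regular. By Helly's theorem, some $d+1$ scenarios have the same solution and value, and by Condition 2 no further scenario is active, with probability 1. So Condition 1 holds, and (3) reads $\mu_0=\mathrm{Dir}$, which is (2).

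*Smooth problems*

Let $\mathscr X$ be a smooth $d$-manifold without boundary and let the costs $f_i=f(\cdot,\delta^{(i)})$ be smooth. A point $x$ with active scenarios $1,\dots,s$ is a *KKT point* if some convex combination $\Lambda=\sum_{i\le s}\alpha_if_i$ has zero differential at $x$. Any other point has a direction in which all active costs decrease, and is regular.

A KKT point is *nondegenerate* if the active differentials are affinely independent, all $\alpha_i$ are positive, and the restriction of $\Lambda$ to $\{f_1=\dots=f_s\}$ has a nonsingular Hessian at $x$. Its *index* $j$ is the number of negative eigenvalues of this Hessian, so that $j\le d+1-s$.

To compute the type numbers, take coordinates $(u,w)$ centered at $x$ with $w_i=f_i-f_s$ for $i<s$. Then

$$F=\Lambda+\Big(\max\{0,w_1,\dots,w_{s-1}\}-\sum_{i<s}\alpha_iw_i\Big).$$

The bracket is positively homogeneous and positive for $w\ne0$, while $\mathrm d\Lambda(x)=0$. Hence, near $x$, shrinking $w$ strictly decreases $F$, and $(Y,Y\setminus\{x\})$ deformation retracts locally onto its slice $w=0$. The Morse lemma on this slice gives $m_j(x)=1$ and $m_i(x)=0$ for $i\ne j$. The point is stationary, because at a regular point a cut-off version of $\eta$ deforms $Y$ into $Y\setminus\{x\}$ and makes all type numbers vanish.

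Given Condition 2, Condition 1 holds if the problem with $d+1$ scenarios almost surely has compact sublevel sets and only nondegenerate KKT points, of finite expected number. Indeed, by Carathéodory's theorem every KKT point of a larger sample is a KKT point for $d+1$ of its scenarios. These can be chosen active if more than $d+1$ are active, an event that Condition 2 then excludes.

*Tightness*

Take $f(x,\delta)=g(x)+\delta$, with $\delta$ uniform on $[0,1]$ and $g$ a Morse function with compact sublevel sets and finitely many critical points. If $g$ has $n_j$ critical points of index $j$, then $\mu_j=n_j\mathrm{Dir}$. So all $\nu_j$ can vanish on $\mathbb R^d$, on spheres and on tori. Since pairs of critical points of adjacent indices can be added to $g$ at will, the multiples of (3) are the only linear combinations of $\mu_0,\dots,\mu_d$ that do not depend on the problem.

*A combinatorial counterpart*

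Identity (3) could be obtained by combining the classical Morse equality with the moment argument of [7]. This route does not give (4): the classical inequalities only show that certain moments of $\nu_j$ are nonnegative. We use the following finer statement.

Consider $n\ge d+1$ scenarios and write $F_S=\max_{i\in S}f_i$. A *basis* is a pair $(B,x)$ with $|B|=d+1$ and $x$ stationary for $F_B$. Its type numbers are those of $x$ for $F_B$, and its *violators* are the elements of

$$V(B,x)=\{i\notin B:\ f_i(x)>\min_{h\in B}f_h(x)\}.$$

Let $c_{j,k}$ be the sum of the $j$-th type numbers of all bases with exactly $k$ violators.

*Theorem 2:* Under Conditions 1 and 2, the following holds with probability 1. For each $k=0,\dots,n-d-1$ there are nonnegative integers $q_{j,k}$, finitely many of them nonzero and with $q_{-1,k}=0$, such that

$$c_{j,k}=b_j\binom{k+d}{d}+q_{j-1,k}+q_{j,k},\qquad j\ge0.\tag{8}$$

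∗

The case $k=0$ is classical Morse theory. For convex problems, (8) reduces to the count $c_{0,k}=\binom{k+d}d$ known from [13], [15].

## III. EXAMPLES

*Two wells*

Let $\mathscr X=\mathbb R$ and let $\xi$ be uniform on $[0,1]$. Independently of $\xi$, the cost is $x^2+\xi$ with probability $p\in(0,1)$, and $g(x)+\xi$ otherwise. The function $g$ is smooth and coercive, with

- $g(x)=x^2$ for $x\le1$, and $g'>0$ on $(0,2]$;
- $g(x)<x^2-1$ for $x\ge2$;
- exactly two critical points in $(2,\infty)$, both nondegenerate: a local maximizer and the unique global minimizer.

The origin is always a local minimizer. Its risks depend only on the $\xi$'s and have law $\mathrm{Dir}$. Two more stationary points appear exactly when all scenarios are of the second kind, which has probability $\pi=(1-p)^N$. Their risks then have the law $\mathrm{Dir}_p$, the image of $\mathrm{Dir}$ under $r_k\mapsto p+(1-p)r_k$. Thus

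$$\mu_0=\mathrm{Dir}+\pi\,\mathrm{Dir}_p,\qquad\mu_1=\pi\,\mathrm{Dir}_p.$$

The risks at the global minimizer have law $(1-\pi)\mathrm{Dir}+\pi\mathrm{Dir}_p$, while $\mathbb EL_N-1=\pi$. The ratio of the two sides of (5) tends to 1 as $p\to1$.

*Empty arcs and empty caps*

Let $\mathscr X$ be the unit sphere $S^d$, let $\delta$ have any density on it, and let $f(x,\delta)=\langle x,\delta\rangle$. Problem (1) seeks the largest cap containing no scenario. The risk $R_k(x)$ is the probability of the cap centered at $x$ that reaches the $k$-th nearest scenario. The stationary points of index $d$ are the scenarios themselves, and at each of them $R_2,\dots,R_N$ are the order statistics of $N-1$ uniform variables.

For $d=1$, the local minimizers are the midpoints of the gaps. Since $\chi=0$, we get $\mu_0=\mu_1$. In particular $\mu_0\{r_2>\varepsilon\}=N(1-\varepsilon)^{N-1}$, the classical law of spacings, and (7) holds with equality.

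This example also shows why the cost levels of [11] are needed. The risk $R_1$ of the worst-case cost is zero at every maximizer and positive at every minimizer, so nothing cancels. The identity appears only from level $d+1$ on.

For $d=2$, the points of index 0 are the centers of locally largest empty caps. Those of index 1 are the midpoints of pairs of scenarios whose diametral cap is empty. Since $\chi=2$, for every density we have

$$\mu_1\{r_3>\varepsilon\}-\mu_0\{r_3>\varepsilon\}=N\,\Phi(N-1,1,\varepsilon)-2\,\Phi(N,2,\varepsilon).$$

## IV. PROOFS

We write $D=d+1$ and assume Conditions 1 and 2. Note that $\mathscr X$ is a countable union of compact sets, and hence separable.

### A. Reduction to a single risk

*Lemma 1:* For $n\ge D$ scenarios, the following holds with probability 1. Let $x$ be stationary, with value $c$, for some $F_S$ with $|S|\ge D$. Put $A=\{i\le n:f_i(x)=c\}$ and $I=\{i\le n:f_i(x)<c\}$. Then:

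(a) $|A|\le D$, and the numbers $f_i(x)$, $i\in I$, are distinct.

(b) For $|S'|\ge D$, the point $x$ is stationary for $F_{S'}$ with value $c$ if and only if $A\subseteq S'\subseteq A\cup I$. In this case $F_{S'}=F_A$ near $x$.

(c) The sets $S'$ in (b) are partitioned into the classes $\{S':B\subseteq S',\ S'\cap V(B,x)=\emptyset\}$, one for each basis $(B,x)$ with $F_B(x)=c$. Here $B$ consists of the $D$ members of $S'$ that cost most at $x$. ∗

*Proof:* Let $A'$ be the set of members of $S$ active at $x$. Since $F_S=F_{A'}$ near $x$, the point $x$ is an isolated stationary point of $F_{A'}$. There are countably many such points, and they depend only on the scenarios in $A'$. By independence and Condition 2, with probability 1 the numbers $f_i(x)$, $i\notin A'$, differ from each other and from $F_{A'}(x)$ at all these points, and for all choices of $A'$. Hence $A'=A$, and (a) follows from Condition 1.

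The same argument applied to $S'$ gives the "only if" part of (b). The "if" part holds because then $F_{S'}=F_A=F_S$ near $x$.

By (a), each $S'$ in (b) has a unique set $B$ of $D$ most costly members, and $B\supseteq A$. By (b), $(B,x)$ is a basis. Finally, a superset of $B$ has $B$ as its set of $D$ most costly members exactly when it avoids $V(B,x)$. This proves (c). ■

For a basis, put $v(B,x)=\mathbb P\{\delta:f(x,\delta)>\min_{h\in B}f_h(x)\}$. Let $\lambda_j$ be the measure $\mu_j$ for sample size $D$. It lives on $[0,1]$ and records the values $v(B,x)$. By Condition 1, $\sum_j\lambda_j$ is finite. Put also $\lambda(\mathrm dv)=Dv^d\,\mathrm dv$.

For a finite signed measure $\sigma$ on $[0,1]$, define

$$T_N\sigma(E)=\binom ND\int\Pr\big\{\text{all }U_i>v,\ (v,U_{(1)},\dots,U_{(N-D)})\in E\big\}\,\sigma(\mathrm dv),\tag{9}$$

where the $U_{(i)}$ are the order statistics of $N-D$ independent uniform variables $U_i$. The map $T_N$ is linear and preserves nonnegativity. Comparing densities gives $T_N\lambda=\mathrm{Dir}$.

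*Lemma 2:* We have $\mu_j=T_N\lambda_j$. Moreover, with $\beta_{n,k}(v)=\binom nD\binom{n-D}kv^k(1-v)^{n-D-k}$,

$$\mathbb Ec_{j,k}=\int\beta_{n,k}\,\mathrm d\lambda_j,\qquad\binom{k+d}d=\int\beta_{n,k}\,\mathrm d\lambda.\tag{10}$$

∗

*Proof:* Fix $B$, condition on its scenarios, and fix one of the finitely many stationary points $x$ of $F_B$. For $i\notin B$ put $U_i=\mathbb P\{\delta:f(x,\delta)>f_i(x)\}$. By Condition 2, these variables are independent and uniform. With probability 1, $i\in V(B,x)$ exactly when $U_i<v(B,x)$. Summing over $x$ and $B$ gives the first formula in (10). The second is a Beta integral.

By Lemma 1 with $n=N$, the stationary points of $F$ correspond bijectively to the bases without violators, with the same type numbers. For such a basis, $R_D(x)=v(B,x)$ and the subsequent risks are the sorted $U_i$. Summing again gives $\mu_j=T_N\lambda_j$. ■

### B. A deformation lemma

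We use the following standard properties of Alexander–Spanier cohomology on metric spaces, [20, Ch. 6]. It satisfies the exactness, homotopy and excision axioms, and agrees with singular cohomology on manifolds. Restriction of cochains to a subspace is surjective. The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies.

For $Y\subseteq\mathscr X$, let $C(Y)$ be the linear dual of its cochain complex. By surjectivity, $C(Y')$ is a subcomplex of $C(Y)$ when $Y'\subseteq Y$. The homology $H_j(Y,Y')$ of the quotient is the dual of $H^j(Y,Y')$.

*Lemma 3:* Let $F$ be continuous with compact sublevel sets. Let $W=\{F\le c\}\setminus Z$, where $Z\subseteq\{F=c\}$ is finite, or let $W=\mathscr X$ and $c=\infty$. If $a<c$ and $W\cap\{F>a\}$ contains no stationary point, then $H_*(W,\{F\le a\})=0$. ∗

*Proof:* Fix $a'\in(a,c)$ and put $K=W\cap\{F\ge a'\}$. A partition of unity provides continuous functions $\psi_1,\psi_2,\dots:W\to[0,1]$, not all zero at any point of $K$, whose supports are locally finite and lie in the domains of maps $\eta_1,\eta_2,\dots$ as in Definition 2.

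Let $g_{i,t}(u)=\eta_i(u,t\psi_i(u))$, extended by the identity. This map either fixes $u$ or strictly lowers $F$, so it sends $W$ into $W$. Put

$$h_t=g_{1,t}\circ g_{2,t}\circ\cdots.$$

Near any point, all maps of large index are the identity. Hence $h$ is well defined and continuous, and $h_0$ is the identity. We have $F\circ h_t\le F$, with strict inequality on $K$ for $t>0$: consider the largest $i$ with $\psi_i(u)>0$.

Every orbit of $h_1$ enters $\{F<a'\}$. Otherwise, after one step, it would remain in the compact set $\{a'\le F\le F(h_1(u))\}\subseteq K$, on which $F-F\circ h_1$ has a positive minimum. The open sets $\{F\circ h_1^m<a'\}$ therefore increase to $W$. Another partition of unity gives a continuous function $\tau(u)$ that is at least the entrance time of $u$.

Extend $h$ by $h_{m+t}=h_t\circ h_1^m$. The homotopy $h_{t\tau(u)}(u)$ deforms $W$ into $\{F\le a'\}$ and keeps the latter set inside itself. Thus $\{F\le a'\}\subseteq W$ is a homotopy equivalence. Letting $a'\downarrow a$ and using the direct limit property completes the proof. ■

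### C. Proof of Theorem 2

Fix a sample for which Lemma 1 holds, all $F_S$ with $|S|\ge D$ are as in Condition 1, and the sum of all type numbers of all bases is finite.

*Step 1: one complex for all subproblems.* To a monomial $y^a$ of $\mathbb R[y]=\mathbb R[y_1,\dots,y_n]$, associate the set $S(a)=\{i:a_i=0\}$. Multiplication by $y_i$ thus removes scenario $i$. Let $Q$ be the quotient of $\mathbb R[y]$ by the ideal spanned by the monomials with $|S(a)|<D$. Define

$$\mathcal M(t)=\bigoplus_{a:\,|S(a)|\ge D}y^a\,C(\{F_{S(a)}\le t\})\ \subseteq\ \mathcal M(\infty)=Q\otimes C(\mathscr X).$$

Removing a scenario enlarges the sublevel sets. Hence $\mathcal M(t)$ is a chain complex of $\mathbb R[y]$-modules, graded by the degree in $y$.

Let $t_1<\dots<t_p$ be all the stationary values of the functions $F_S$, $|S|\ge D$, and take $t_0<t_1$. Then $\mathcal M(t_0)=0$, because global minimizers are stationary. By Lemma 3, $\mathcal M(\infty)/\mathcal M(t_p)$ has zero homology.

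*Step 2: crossing a stationary value.* Fix $c=t_\ell$. Put $Y_S=\{F_S\le c\}$, and let $Z_S$ be the set of stationary points of $F_S$ with value $c$. Lemma 3 and excision show that inclusions induce isomorphisms

$$H_j(Y_S,\{F_S\le t_{\ell-1}\})\cong H_j(Y_S,Y_S\setminus Z_S)\cong\bigoplus_xH_j\big(Y_S,\,Y_S\setminus(Z_S\cap\{x\})\big),$$

where $x$ ranges over the finite union of all the $Z_S$.

If $S'\subseteq S$, then $Z_{S'}\cap Y_S\subseteq Z_S$ by Lemma 1(b). So each pair above is included in the corresponding pair for $S'$, and the isomorphisms commute with the removal of scenarios.

Fix $x$, and let $A$ and $I$ be as in Lemma 1. The summand of $x$ is zero unless $A\subseteq S\subseteq A\cup I$. In that case, inclusion and excision identify it with $G_{x,j}=H_j(Y_A,Y_A\setminus\{x\})$, whose dimension is the $j$-th type number of $x$ for $F_A$. The maps between nonzero summands become the identity. Consequently, as graded $\mathbb R[y]$-modules,

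$$H_j\big(\mathcal M(t_\ell)/\mathcal M(t_{\ell-1})\big)\cong\bigoplus_xQ_x\otimes G_{x,j}.\tag{11}$$

Here $Q_x$ is spanned by the monomials with $A\subseteq S(a)\subseteq A\cup I$ and $|S(a)|\ge D$, and a product that leaves this list is zero.

*Step 3: freeness.* Put $\theta_r=\sum_{i=1}^ni^ry_i$ for $r=1,\dots,n-D$, and let $\Theta=\mathbb R[\theta_1,\dots,\theta_{n-D}]$. By the Vandermonde determinant, the natural map

$$\Theta\longrightarrow\mathbb R[y]/(y_i:i\in B)\tag{12}$$

is an isomorphism for every $B$ with $|B|=D$.

Lemma 1(c) partitions the monomials of $Q_x$ into classes, one for each basis $(B,x)$ of value $c$. The class of $B$ consists of $\prod_{i\in V(B,x)}y_i$ times an arbitrary monomial in the variables outside $B$. Multiplication by $y_i$ preserves this class if $i\notin B$. If $i\in B$, it gives either zero or a monomial whose class has a strictly smaller sum $\sum_{h\in B}f_h(x)$.

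Listing the classes by increasing sum therefore filters $Q_x$ by graded submodules. The successive quotients are the modules $\mathbb R[y]/(y_i:i\in B)$, generated in degree $|V(B,x)|$. By (12), they are free of rank one over $\Theta$, so the filtration splits over $\Theta$. Thus $Q_x$ is a free graded $\Theta$-module, with one generator of degree $|V(B,x)|$ for each $B$.

It follows that the modules (11) are free over $\Theta$. Taken together over $\ell=1,\dots,p$, they have exactly $c_{j,k}$ generators of degree $k$.

The same argument applies to $Q$, with $A=\emptyset$, $I=\{1,\dots,n\}$ and the fictitious costs $-i$. The generator of $B$ now has degree $\max B-D$. So $Q$ is free over $\Theta$, with $\binom{k+d}d$ generators of degree $k$ for $0\le k\le n-D$. Hence $H_j(\mathcal M(\infty))=Q\otimes H_j(\mathscr X)$ is free, with $b_j\binom{k+d}d$ generators of degree $k$.

*Step 4: isolating degree $k$.* Let $\mathcal K$ be the Koszul complex of $\theta_1,\dots,\theta_{n-D}$. It is a finite resolution of $\mathbb R=\Theta/(\theta)$ by free graded $\Theta$-modules, [4, Sec. 1.6]. Tensoring with $\mathcal K$ preserves short exact sequences of complexes, and preserves chain maps that are isomorphisms in homology.

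Let $\mathcal M$ be a complex of graded $\Theta$-modules with free homology. Lifting homogeneous free generators to cycles gives a chain map $H_*(\mathcal M)\to\mathcal M$, with zero differential on the left, that is an isomorphism in homology. Therefore

$$H_j(\mathcal K\otimes_\Theta\mathcal M)\cong H_j(\mathcal M)/(\theta)H_j(\mathcal M).$$

In degree $k$, the dimension of this space is the number of generators of $H_j(\mathcal M)$ of degree $k$.

Now take the part of degree $k$ of $\mathcal K\otimes_\Theta\mathcal M(\infty)$, filtered by the subcomplexes $\mathcal K\otimes_\Theta\mathcal M(t_\ell)$. By Step 3, its $j$-th homology has dimension $b_j\binom{k+d}d$. The $j$-th homologies of its successive quotients have total dimension $c_{j,k}$.

In the long exact sequence of each step of the filtration, a connecting map of rank $q$ from homological degree $j+1$ to $j$ cancels $q$ dimensions in each of these two degrees. Let $q_{j,k}$ be the sum of these ranks over all steps. This gives (8), and also $\sum_jb_j\le\sum_jc_{j,0}<\infty$. ■

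### D. Proof of Theorem 1

Put $\sigma_j=\sum_{i\le j}(-1)^{j-i}(\lambda_i-b_i\lambda)$. By (8) and (10),

$$\int\beta_{n,k}\,\mathrm d\sigma_j=\mathbb Eq_{j,k}\ge0\qquad\text{for all }n\ge D,\ 0\le k\le n-D.$$

By Bernstein's approximation theorem, every nonnegative continuous function on $[0,1]$ is a uniform limit of nonnegative combinations of the $\beta_{n,k}$. Hence $\sigma_j\ge0$.

Set $\nu_j=T_N\sigma_j$ and $\sigma_{-1}=0$. Applying $T_N$ to $\lambda_j=b_j\lambda+\sigma_{j-1}+\sigma_j$ gives (4).

Likewise, the alternating sum of (8) shows that the finite signed measure $\sum_j(-1)^j\lambda_j-\chi\lambda$ integrates every $\beta_{n,k}$ to zero. It therefore vanishes, and applying $T_N$ gives (3). ■

### E. Proofs of the corollaries

*Proof of Corollary 1:* Since $b_0=1$, we have $\mu_0=\mathrm{Dir}+\nu_0$, and $\nu_0$ has mass $\mathbb EL_N-1$. Thus

$$\Pr\{\mathbf R(\hat x)\in E\}\le\mu_0(E)\le\mathrm{Dir}(E)+\mathbb EL_N-1.$$

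Applying this also to the complement of $E$ gives (5).

For (6), use $\nu_0=T_N\sigma_0$ with $E=\{r_k>\varepsilon\}$. The event in (9) implies two independent events: the first $M-D$ of the $U_i$ exceed $v$, and at most $k-D$ of the other $N-M$ are below $\varepsilon$. As $\sigma_0\ge0$,

$$\nu_0(E)\le\binom ND\,\Phi(N-M,k-D,\varepsilon)\int(1-v)^{M-D}\,\sigma_0(\mathrm dv).$$

The measure $\sigma_0$ does not depend on the sample size, so the integral equals $(\mathbb EL_M-1)/\binom MD$. ■

*Proof of Corollary 2:* By (4), $\mu_0\le(1-b_1)\mathrm{Dir}+\mu_1$. A nondegenerate point of index 1 has $s\le d$ active scenarios, and it is one of the points counted by $\kappa_s$ for these scenarios. Condition on them, and define the uniform variables $U_i$ of the other $N-s$ scenarios as in Lemma 2. If the point is stationary for $F$ with this active set, its risk $R_k$ is the $(k-s)$-th smallest $U_i$. This order statistic exceeds $\varepsilon$ with probability $\Phi(N-s,k-s-1,\varepsilon)$. Summing over points and active sets gives (7). ■
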